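# Finding Small Certificates for Timed Automata with Few Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model checker for timed automata can justify a negative answer by a certificate, a finite set of zones that is easy to validate. We ask whether certificates can be found quickly whenever small ones exist, for diagonal-free automata with constants in binary. For every fixed number of clocks, we certify unreachability in time polynomial in the automaton and its smallest subsumption graph. This is within a polynomial of the standard zone algorithm under the best possible search order. Unless P = NP, no efficiently computable search order achieves this, even for two clocks. For two clocks, we certify Büchi emptiness in time polynomial in the automaton and its smallest certificate, even if that certificate may use arbitrary convex sets. For three clocks, unless P = NP, no algorithm establishes Büchi emptiness in time polynomial in the automaton and its smallest liveness-compatible subsumption graph.

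## 1 Introduction

Model checkers for timed automata (TA) [1] explore zones and discard those that are subsumed by others. When no error is found, the remaining zones prove the model correct. Wimmer and von Mutius [18] turned such proofs into certificates for a verified checker. Wimmer, Herbreteau and van de Pol [17] extended them to the emptiness of timed Büchi automata (TBA), and named the reduction of certificate size as a direction for further work.

Checking a certificate takes time polynomial in its size. For finding one, the usual algorithms offer no such guarantee. A poor search order can generate exponentially more zones than a good one [14], and the best certificate may consist of zones that forward exploration never produces. When a model checker runs out of time, we therefore do not know whether the model has no short proof or the tool has missed one.

We determine when this can be avoided. The table shows whether a negative answer can be established in time polynomial in the automaton and in the smallest proof of a given kind. The entries "no" assume P ≠ NP.

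| Smallest proof | Two clocks | At most $k$ clocks, fixed $k\ge3$ |
|---|---|---|
| Subsumption graph, for unreachability | yes | yes |
| Liveness-compatible subsumption graph | yes | no |
| Arbitrary certificate, for either problem | yes | no |

Worst-case complexity does not see these differences, since reachability is already PSPACE-complete for two clocks [8].

### 1.1 Related Work

*Search order and liveness.* Herbreteau and Tran [14] give heuristics for the search order and evaluate them experimentally. Herbreteau et al. [12] exhibit automata on which the standard reachability algorithm is polynomial while liveness is PSPACE-hard. That result suggests that small liveness proofs need not exist. Our lower bound concerns automata for which they do exist.

*Abstraction refinement.* Our algorithms follow the counterexample-guided scheme [7]. Roussanaly, Sankur and Markey [15] round zones to a finite set of bounds, which they extend by interpolation. We use essentially their abstraction, but refine it by binary search. To our knowledge, no earlier algorithm for TA has a running time polynomially bounded in the smallest subsumption graph or certificate.

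*Complexity of proof search.* In proof complexity our question is called automatability [5]. It is NP-hard for resolution [2]. Feldman et al. [9] prove hardness of invariant inference for propositional systems, using, as we do, a system that enumerates candidate solutions. The closest positive result is due to Feldman, Sagiv, Shoham and Wilcox [10]. With a SAT oracle, they infer certain Boolean invariants under a *fence condition*, which requires the boundary of the invariant to be reachable in few steps. Our anchored invariants adapt this idea. We need no oracle, we allow starting points that are not known to lie in the invariant, and we prove that in one dimension the condition can always be met.

*Contributions.*

- We certify unreachability for $k$ clocks in time $(|A|\,\sigma)^{O(k^2)}$, where $\sigma$ is the size of the smallest subsumption graph, with LU-subsumption allowed (Theorem 1).
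- For two clocks, we find a Büchi certificate in the format of [17] in time polynomial in $|A|$ and the smallest certificate made of convex sets (Theorem 2).
- Assuming P ≠ NP, we show that with three clocks Theorem 2 fails and Theorem 1 has no analogue for liveness (Theorem 3).
- Under the same assumption, we show that no algorithm that outputs subsumption graphs has the guarantee of Theorem 1, even for two clocks (Theorem 4). The more liberal certificates of [17, 18] are thus essential.

Proofs that are not given in the text are in the appendix.

## 2 Timed Automata and Certificates

### 2.1 Automata and Zones

A TA $A=(Q,q_0,F,T,X)$ has $k=|X|\ge1$ clocks and transitions $t=(q,g,R,q')$. Here $R\subseteq X$, and the guard $g$ is a conjunction of comparisons of single clocks with natural numbers. These are written in binary and bounded by $M\ge1$. We write $|A|$ for the bit size of $A$.

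A *step* $(q,v)\to(q',v')$ along $t$ chooses a delay $\delta\ge0$ such that $v+\delta$ satisfies $g$, and resets the clocks in $R$, giving $v'=(v+\delta)[R]$. State invariants can be moved into guards without changing the steps, so we omit them. Runs start in $(q_0,\mathbf 0)$. Read as a TBA, $A$ is *empty* if no infinite run visits $F$ infinitely often. This is the usual notion under the assumption, made in [17], that all runs are non-Zeno.

A *zone* is a non-empty set of valuations defined by bounds $v(a)-v(b)<c$ or $v(a)-v(b)\le c$, where $c\in\mathbb Z$, $a,b\in X\cup\{0\}$ and $v(0)=0$. We encode these bounds by $2c-1$ and $2c$, and an absent bound by $\infty$. The entry $Z_{ab}$ is the code of the tightest bound on $v(a)-v(b)$ in $Z$. These entries form the canonical difference bound matrix, and $Z\subseteq Y$ holds iff $Z\le Y$ entrywise. The set $\mathrm{Post}_t(Z)$ of successors of $Z$ along $t$ is empty or a zone. Canonical forms and successors are computable in polynomial time [4].

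### 2.2 Subsumption

We assume that $A$ comes with bounds $L_x,U_x\in\{-\infty,0,\dots,M\}$ for each clock, which may depend on the state. Let $v\preceq v'$ if every clock $x$ satisfies

$$v'(x)=v(x),\quad\text{or}\quad L_x<v'(x)<v(x),\quad\text{or}\quad U_x<v(x)<v'(x).$$

The bounds must make this quasi-order a simulation that preserves delays and transitions. The largest constants in lower and upper guards have this property [3]. Put

$$\alpha(Y)=\{v\mid v\preceq v'+\delta\text{ for some }v'\in Y,\ \delta\ge0\}.$$

Write $Z\sqsubseteq Y$ for $Z\subseteq\alpha(Y)$, and $Z\equiv Y$ if this holds in both directions. Since delays preserve $\preceq$, the relation $\sqsubseteq$ is a quasi-order. It contains inclusion, and the simulation property gives

$$Z\sqsubseteq Y\implies \mathrm{Post}_t(Z)\sqsubseteq\mathrm{Post}_t(Y).\tag{1}$$

Closing $Y$ under delays replaces its entries $Y_{a0}$ by $\infty$ and leaves $\alpha(Y)$ unchanged. We use the inclusion test of Herbreteau, Srivathsan and Walukiewicz, stated in our encoding with $L_0=0$.

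**Proposition 1 ([13]).** *For zones $Z$ and $Y$, we have $Z\sqsubseteq Y$ iff the following holds for every clock $b$ and every $a\ne b$ such that $Y_{ab}$ is a finite bound, with constant $c$:*

$$Z_{ab}\le Y_{ab}\quad\text{or}\quad Z_{0b}<2\max(-U_b,\;c-L_a).$$

**Definition 1.** A *subsumption graph* has finitely many nodes $(q,Z)$, including a root $(q_0,Z_0)$ with $Z_0\equiv\{\mathbf0\}$. Each node is expanded or covered.

- An *expanded* node $(q,Z)$ has, for each transition $t$ from $q$ to some $q'$ with $\mathrm{Post}_t(Z)\neq\emptyset$, an *actual edge* to a node $(q',Z')$ with $Z'\equiv\mathrm{Post}_t(Z)$.
- A *covered* node $(q,Z)$ has a *subsumption edge* to an expanded node $(q,Y)$ with $Z\sqsubseteq Y$.

Every node must be reachable from the root along actual edges.

Let $\sigma(A)$ be the least number of nodes of a subsumption graph. The nodes generated by a complete run of the standard forward algorithm, including those it later discards, form such a graph. This holds for every search order, with inclusion or LU-subsumption, and with or without the extrapolation $\mathsf{Extra}^+_{LU}$ of [3]. So each such run generates at least $\sigma(A)$ nodes.

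For an empty TBA, let $\lambda(A)$ be the least size of a subsumption graph with no cycle through an accepting node. These are the *liveness-compatible* graphs that witness emptiness in [12, 17].

### 2.3 Certificates

**Definition 2 ([17, 18]).** A *Büchi certificate* is a finite set $C$ of triples $(q,Z,i)$, with $Z$ a zone and $i$ an integer, such that:

1. Some $(q_0,Z,i)\in C$ has $\mathbf0\in Z$.
2. If $(q,Z,i)\in C$, $t$ leads from $q$ to $q'$, and $\mathrm{Post}_t(Z)\ne\emptyset$, then some $(q',Z',j)\in C$ satisfies $\mathrm{Post}_t(Z)\subseteq Z'$ and $j\le i$, with $j<i$ if $q\in F$.

An *unreachability certificate* is defined in the same way, but has no numbers and no state from $F$.

The zones of a certificate need not be reachable. Our algorithms output only valid certificates, and do not halt if there is none. To find counterexamples, they can be run alongside an ordinary search.

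## 3 Finding Certificates by Bisection

We first give a refinement procedure for abstract transition systems, and then instantiate it with a system whose states are zones.

### 3.1 Anchored Invariants on Abstract Transition Systems

Consider a transition system in which every state has a *location*, from a finite set, and $D$ *coordinates* in $\mathbb Z\cup\{\infty\}$. Some locations are *bad*. A *safe invariant* is a set of states that contains the initial state, is closed under transitions, and avoids the bad locations. We also fix a finite set $K$ of states, the *anchors*, which includes the initial state. Other anchors may be unreachable, or may lead to bad locations.

Let $P$ be a partition of $\mathbb Z\cup\{\infty\}$ into finitely many intervals, called *blocks*. A *cell* is a class of states that agree on the location and on the block of each coordinate. The *quotient* has an edge between two cells if there is a transition from a state of the first to a state of the second. A set *cuts* a cell if it contains some but not all of its states.

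**Definition 3.** A safe invariant $J$ is *$(h,r,N)$-anchored* if:

1. There are at most $h$ integer *thresholds* in $[-N,N]$ such that membership in $J$ is determined by the location and by which coordinates are smaller than which thresholds.
2. For every partition, each cell cut by $J$ contains a state that is reachable in at most $r$ transitions from an anchor lying in $J$.

In the following procedure, $N$ is a power of two.

```
Algorithm 1. Bisect(h, r, N)
  P := { (-∞,-N), [-N,N), [N,∞] }
  repeat h·log₂(2N) + 1 times
      compute the quotient for P
      if no bad cell is reachable from the initial cell
          then return the reachable cells
      choose a simple path π from the initial cell to a bad cell
      for each anchor whose cell reaches π in at most r edges
          let c be the last cell of π that it reaches in at most r edges
          mark the cells of a shortest path from the anchor's cell to c
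      halve each bounded block of length ≥ 2 used by a marked cell
  fail
```

The union of the returned cells is a safe invariant. Halving all blocks used by $\pi$ could double the partition in each round, because $\pi$ may be very long. The procedure instead marks at most $|K|(r+1)$ cells per round. One of them is always cut by the unknown invariant, so a binary search for one of its thresholds advances.

**Proposition 2.** *Bisect uses at most $3+(h\log_2(2N)+1)\,|K|\,(r+1)\,D$ blocks. It does not fail if an $(h,r,N)$-anchored safe invariant exists.*

### 3.2 Instantiation for Timed Automata

The *zone system* of $A$ has all pairs $(q,Z)$ as states. The location is $q$, and it is bad if $q\in F$. The coordinates are the $D=k(k+1)$ entries $Z_{ab}$ with $a\ne b$. The initial state $(q_0,\{\mathbf0\})$ is the only anchor. We put $(q,Z)\to(q',Z')$ if $Z'\sqsubseteq\mathrm{Post}_t(Z)$ for some $t$ from $q$ to $q'$. Here we include an *idle* transition from each $q$ to itself, for which $\mathrm{Post}$ is the identity.

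**Proposition 3.** *Suppose that no accepting state is reachable, $s\ge\sigma(A)$ and $N>2sM$. Then the zone system has a $(2Ds,s,N)$-anchored safe invariant.*

**Proposition 4.** *Every cell $c$ of the zone system has a largest zone $\max c$ with respect to inclusion. For the partitions used by Bisect, these zones and the quotient can be computed in time $(2|P|)^{O(D)}\,\mathrm{poly}(|A|,\log N)$.*

**Theorem 1.** *Given a TA $A$ with $k$ clocks in which no accepting state is reachable, an unreachability certificate can be computed in time $(|A|\,\sigma(A))^{O(k^2)}$.*

*Proof.* For $s=1,2,4,\dots$, call Bisect$(2Ds,s,N)$, where $N$ is the least power of two above $2sM$. By Propositions 2 and 3, a call with $s<2\sigma(A)$ succeeds. The number of blocks is polynomial in $|A|$ and $s$, so Proposition 4 gives the time bound.

Output $(q,\max c)$ for each returned cell $c$, where $q$ is its location. No such $q$ is accepting, and the largest zone of the initial cell contains $\mathbf0$. If $\mathrm{Post}_t(\max c)$ is non-empty, it belongs to a successor cell $c'$ of $c$. This cell is also returned, and $\mathrm{Post}_t(\max c)\subseteq\max c'$. ∎

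The certificate uses plain inclusion, although the graph that it competes with may use $\sqsubseteq$.

## 4 Büchi Emptiness with Two Clocks

With two clocks we can compete with all certificates, and with more general proofs.

**Definition 4.** A *ranked cover* is a finite set $C$ of triples $(q,W,i)$, with $W\subseteq\mathbb R_{\ge0}^2$ convex and $i$ an integer, such that:

1. Some $(q_0,W,i)\in C$ has $\mathbf0\in W$.
2. If $(q,W,i)\in C$, $v\in W$ and $(q,v)\to(q',v')$, then some $(q',W',j)\in C$ satisfies $v'\in W'$ and $j\le i$, with $j<i$ if $q\in F$.

Let $\kappa(A)$ be the least size of a ranked cover.

Every Büchi certificate is a ranked cover, so $\kappa(A)$ is finite for empty TBA by the completeness result of [17]. A certificate that uses $\sqsubseteq$ in place of $\subseteq$ gives a cover at most nine times as large. To see this, replace each $Z$ by $\alpha(Z)$, which is a union of $3^2$ convex sets, one for each choice of cases in the definition of $\preceq$. In particular $\kappa(A)\le9\lambda(A)$: number each expanded node by how many accepting nodes it can reach.

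### 4.1 Anchoring in One Dimension

An *interval system* has states $(\ell,d)$ with $d\in\mathbb R$, an initial state $(\ell_0,0)$, and finitely many rules $(\ell,G,\Delta,G',\ell')$. Here $G,\Delta,G'$ are intervals whose finite endpoints are integers in $[-M,M]$. The rule allows

$$(\ell,d)\to(\ell',d')\quad\text{if}\quad d\in G,\quad d'-d\in\Delta,\quad d'\in G'.$$

We require that every $d\in G$ has a successor under the rule.

The single coordinate of $(\ell,d)$ is $\lfloor d\rfloor+\lceil d\rceil$. The anchors are all states $(\ell,d)$ such that $d\in\frac12\mathbb Z$ lies within distance $1$ of $0$ or of an endpoint of some $G$ or $G'$. The *components* of a set of states are its maximal intervals, taken at each location.

**Proposition 5.** *If an interval system has a safe invariant with at most $n$ components, then it has a $(2n,2n,N)$-anchored one for every $N>2(2n+1)(M+1)$.*

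The idea is to shrink the invariant until each of its endpoints is forced by a short run that starts near a guard endpoint. The endpoints of the invariant may still be exponentially far from the initial state, or unreachable from it.

### 4.2 From Two Clocks to One Dimension and Back

As in the reduction to counter automata [11], we track $\mathrm{diff}(v)=v(x)-v(y)$. Following [6], we also count accepting visits against a budget $s$.

The constants of $A$, together with $0$, divide $\mathbb R_{\ge0}$ into points and open intervals. A *box* $B=B_x\times B_y$ is a product of two of these. Write $B\le B'$ if each side of $B$ equals or precedes the corresponding side of $B'$.

The interval system $\mathcal S_s$ has locations $(q,B,j)$ with $-1\le j\le s$. It starts in $(q_0,\{\mathbf0\},s)$, and the locations with $j=-1$ are bad. Put $j'=j-1$ if $q\in F$, and $j'=j$ otherwise. For $j\ge0$, the location $(q,B,j)$ has the following rules.

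- For each $B'\ge B$, a *delay rule* leads to $(q,B',j)$. It has $G=G'=\mathrm{diff}(B)\cap\mathrm{diff}(B')$ and $\Delta=\{0\}$.
- For each transition $(q,g,R,q')$ whose guard holds on $B$, a *transition rule* leads to $(q',B[R],j')$. It has $G=\mathrm{diff}(B)$ and the following intervals.

| $R$ | $\emptyset$ | $\{x\}$ | $\{y\}$ | $\{x,y\}$ |
|---|---|---|---|---|
| $\Delta$ | $\{0\}$ | $-B_x$ | $B_y$ | $\mathbb R$ |
| $G'$ | $\mathrm{diff}(B)$ | $-B_y$ | $B_x$ | $\{0\}$ |

A transition rule thus relates exactly the pairs $(\mathrm{diff}(v),\mathrm{diff}(v[R]))$ with $v\in B$. The size of $\mathcal S_s$ is polynomial in $|A|$ and $s$.

**Proposition 6.** *If $s\ge\kappa(A)$, then $\mathcal S_s$ has a safe invariant with at most $2s$ components per location.*

**Proposition 7.** *From cells returned by Bisect on $\mathcal S_s$, a Büchi certificate for $A$ can be computed in time polynomial in $|A|$, $s$, $|P|$ and $\log N$.*

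**Theorem 2.** *Given an empty TBA $A$ with two clocks, a Büchi certificate can be computed in time polynomial in $|A|+\kappa(A)$.*

*Proof.* For $s=1,2,4,\dots$, let $n$ be $2s$ times the number of locations of $\mathcal S_s$. Call Bisect$(2n,2n,N)$ on $\mathcal S_s$, with the least power of two $N$ allowed by Proposition 5. The numbers of anchors, rounds and blocks are polynomial in $|A|$ and $s$, and quotient edges are found by interval arithmetic. By Propositions 6, 5 and 2, a call with $s<2\kappa(A)$ succeeds. Now apply Proposition 7. ∎

The same proof applies to unreachability, with covers that have no numbers and no accepting states. One omits $j$ and declares the locations with $q\in F$ bad. For two clocks, neither arbitrary convex sets, nor covering by unions, nor LU-subsumption can therefore shorten certificates by more than a polynomial.

## 5 Lower Bounds

We reduce from the NP-complete problem Subset Sum. An instance consists of positive integers $a_0,\dots,a_{n-1}$ and a target $0<\tau\le\sum_i a_i$. For an integer $0\le w<2^n$ with bits $w_i$, let $f(w)=\sum_i w_ia_i$. A *solution* is a $w$ with $f(w)=\tau$. Put $\beta=1+\sum_i a_i$ and $H=\beta2^n$.

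### 5.1 Counter Programs

Our programs have two real counters $u=(u_1,u_2)\in[0,H]^2$. An *instruction* between two program states is given by closed rectangles with integer corners, $G,G'\subseteq[0,H]^2$ and $\Delta\subseteq[-H,H]^2$. It moves from $u\in G$ to any $u'\in G'$ with $u'-u\in\Delta$. The image of a rectangle is a rectangle or empty.

We use the familiar encoding of counters by clocks (cf. [11]), representing $u$ by $x=u_1$, $y=H+u_2$, $z=0$. An initial transition with guard $y=H$ resets $x$ and $z$. Each instruction, with $\Delta=\Delta_1\times\Delta_2$, becomes five transitions through four fresh non-accepting states:

1. Test $z=0$ and $(x,y-H)\in G$.
2. Test $2H-y\in\Delta_2$ and reset $y$.
3. Test $2H-x\in\Delta_1$ and reset $x$.
4. Test $z=2H$ and reset $z$.
5. Test $z=0$ and $(x,y-H)\in G'$.

To end with counters $u'$, transitions 2 and 3 must be taken at times $H-u_2'$ and $2H-u_1'$. For $u'\in[0,H]^2$ these times lie in $[0,2H]$ in the right order, and the two guards say exactly that $u'-u\in\Delta$. So the encoding is exact. Each instruction takes $2H$ time units, hence all infinite runs are non-Zeno.

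### 5.2 Three Clocks

The program $\Pi$ has states $p_n,\dots,p_0=r_n,\dots,r_0$ and one accepting state $\mathit{acc}$. Its instructions, for $0\le i<n$, are as follows.

| Edge | Test | Effect |
|---|---|---|
| $p_{i+1}\to p_i$ (skip) | $u_1\le2^i-1$ | none |
| $p_{i+1}\to p_i$ (move) | $u_1\ge2^i$ | add $(-2^i,\ \beta2^i+a_i)$ |
| $r_{i+1}\to r_i$ (skip) | $u_2\le\beta2^i-1$ | none |
| $r_{i+1}\to r_i$ (move) | $u_2\ge\beta2^i$ | add $(2^i,\ -\beta2^i)$ |
| $r_0\to p_n$ | $u_2\ne\tau$, $u_1\le2^n-2$ | add $1$ to $u_1$, clear $u_2$ |
| $r_0\to\mathit{acc}$ | $u_2\ne\tau$, $u_1=2^n-1$ | none |
| $\mathit{acc}\to p_n$ | none | clear both counters |

The test $u_2\ne\tau$ stands for two instructions, with tests $u_2\le\tau-1$ and $u_2\ge\tau+1$. Clearing adds an amount from $[-H,0]$ and requires the result to be $0$.

From $p_n$ with counters $(w,0)$, for an integer $w<2^n$, the program reaches $p_0$ with $(0,\beta w+f(w))$ and then $r_0$ with $(w,f(w))$. Started from $(0,0)$, it therefore tries all $w$ in turn and stops at a solution. If there is none, it visits $\mathit{acc}$ infinitely often. Although the run to a solution may be exponentially long, there is a short proof that the program never passes it.

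**Proposition 8.** *If the instance has a solution, there is a family $\mathcal B$ of $O(n)$ integer rectangles, attached to states of $\Pi$ other than $\mathit{acc}$, with two properties. A member at $p_n$ contains $(0,0)$. Every non-empty image of a member under an instruction is contained in a single member at the target state.*

To turn $\mathcal B$ into a subsumption graph, we add a start state that can generate every rectangle at every program state. This makes $\mathit{acc}$ reachable, but does not affect whether it can be visited twice.

**Theorem 3.** *Unless P = NP, neither of the following exists, even for automata without Zeno runs.*

1. *An algorithm that reports emptiness only for empty TBA, and does so for every empty three-clock TBA in time polynomial in $|A|+\lambda(A)$.*
2. *An algorithm that reports unreachability (or emptiness) only when it holds, and does so for every such three-clock automaton in time polynomial in $|A|$ and the size of its smallest unreachability (or Büchi) certificate.*

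These algorithms are not required to use zones or to produce certificates.

### 5.3 Search Orders

**Theorem 4.** *Unless P = NP, no algorithm computes a subsumption graph for every two-clock TA $A$ in time polynomial in $|A|+\sigma(A)$, even if no accepting state is reachable.*

In particular, no polynomial-time rule for choosing the next node gives the standard algorithm the guarantee of Theorem 1, unless P = NP.

## 6 Conclusion

For a fixed number of clocks, unreachability can be certified within a polynomial of the best search order, although that order cannot be found efficiently unless P = NP. Under the same assumption, liveness admits such a guarantee for two clocks and not for three. With two clocks, the guarantee extends to all certificates.

Several questions remain. First, the exponent in Theorem 1 grows with $k$, and the automaton is given explicitly, not as a network. The number of refinement rounds is polynomial in $k$, but we do not know whether the total time can be. Second, for three or more clocks we have not compared our algorithm with those that merge zones or refine their LU-bounds during the search. Finally, our polynomials are large and the algorithms have not been implemented. Whether bisection helps inside existing refinement loops is an experimental question.

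## Appendix

### Proof of Proposition 2

Each round marks at most $|K|(r+1)$ cells, and each cell uses at most $D$ blocks. This gives the bound on the number of blocks.

Let $J$ be an anchored safe invariant. If a cell is contained in $J$, each of its successor cells meets $J$, and so is either cut by $J$ or contained in it.

We claim that every round that does not return marks a cut cell. Suppose otherwise. Let $c$ be the last cell of $\pi$ that is reached in at most $r$ edges from the cell of some anchor $a\in J$. Such a cell exists, because the initial state is an anchor in $J$. Then $c$ is also the cell chosen for $a$, so a path from the cell of $a$ to $c$ is marked. Its first cell meets $J$ and none of its cells is cut, hence $c\subseteq J$. By the choice of $c$ and Definition 3(2), no later cell of $\pi$ is cut. So all later cells are contained in $J$, and the last cell of $\pi$ is too. That cell is bad, a contradiction.

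By Definition 3(1), a cut cell uses a block that contains both $\theta-1$ and $\theta$ for some threshold $\theta$. This block is bounded, because $\theta\in[-N,N]$, so it is halved. For a fixed $\theta$, at most one block contains both numbers. Its length is initially at most $2N$, so it can be halved at most $\log_2(2N)$ times. Hence at most $h\log_2(2N)$ rounds do not return. ∎

### Proof of Proposition 3

Take a subsumption graph with at most $s$ nodes. Call a zone *exact* if it is obtained from $\{\mathbf0\}$ by applying $\mathrm{Post}$ along a path from $q_0$. Each node is reachable by at most $s-1$ actual edges. By (1), its zone is equivalent to the exact zone of the corresponding path. Choose one such pair $(q,Y)$ per node, and let

$$J=\{(q,Z)\mid Z\sqsubseteq Y\text{ for some chosen }(q,Y)\}.$$

This set contains the initial state. It avoids $F$, because exact zones consist of reachable valuations. Every state of $J$ is subsumed by an expanded node, so $J$ is closed under transitions by (1) and transitivity. Every state of $J$ is reached by at most $s-1$ transitions to some $(q,Y)$, followed by an idle transition. This proves condition 2.

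For condition 1, consider a path of $j$ transitions. Its starting time and the $j$ times of its transitions are subject to difference constraints with constants of absolute value at most $M$. Each final clock value, and each difference of two, is a difference of two of these times. Its tightest bound, if finite, is the weight of a simple path in the constraint graph. So the constants of the exact zone have absolute value at most $jM$.

By Proposition 1, whether $Z\sqsubseteq Y$ holds for a chosen $Y$ is determined by comparing entries of $Z$ with the numbers $Y_{ab}+1$ and $2\max(-U_b,c-L_a)$. Where the latter is infinite, the clause is always true and can be dropped. This leaves at most $2D$ thresholds per node, each of absolute value at most $2sM+1\le N$. ∎

### Proof of Proposition 4

Fix a location and one block for each entry, and let $c$ be the possibly empty set of zones with entries in these blocks. Let $\top_c$ be the matrix of the upper ends of the blocks. For a matrix $E\le\top_c$, let $[E]$ be the set of valuations that satisfy its bounds. Then

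$$c\text{ contains a zone }Z\le E\iff [E]\text{ is non-empty and belongs to }c.\tag{2}$$

Indeed, for such a $Z$, the canonical matrices satisfy $Z\le[E]\le E\le\top_c$, and blocks are intervals. The converse is immediate. With $E=\top_c$, this decides whether $c$ is a cell and shows that $\max c=[\top_c]$.

By (1), there is an edge from $c$ to $c'$ iff, for some $t$ between their locations, some $Z'\in c'$ satisfies $Z'\sqsubseteq\mathrm{Post}_t(\max c)$. Proposition 1 expresses this by at most $D$ clauses, each offering two upper bounds on entries of $Z'$. Try all of the at most $2^D$ choices. For each, take the entrywise minimum of $\top_{c'}$ and the chosen bounds, and apply (2). There are at most $|Q|\,|P|^D$ cells, and all numbers have bit size polynomial in $|A|$ and $\log N$. ∎

### Proof of Proposition 5

An *atom* is a set $\{m\}$ or $(m,m+1)$, with $m\in\mathbb Z$, at one location. The atoms are the sets of states with a given location and coordinate. The *saturation* of a set is the union of the atoms that it meets.

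Consider the increasing bijections $\varphi$ of $\mathbb R$ with $\varphi(0)=0$ and $\varphi(d+1)=\varphi(d)+1$. They preserve atoms, and they preserve comparisons of $d'-d$ with integers. So they map runs to runs. Any point of an atom is mapped to any other by some $\varphi$.

Consequently the saturation of a safe invariant is a safe invariant, and it has no more components. Let $I$ be a saturated safe invariant with at most $n$ components. Let $I_0\subseteq I$ be the saturation of the set of states reachable from anchors in $I$. It is closed under transitions. For each component of $I$, take the convex hull of its intersection with $I_0$, and let $J$ be the union of these hulls. This construction is akin to the least solutions used in interval analysis [16].

The set $J$ is saturated, has at most $n$ components, and satisfies $I_0\subseteq J\subseteq I$. In particular, it avoids the bad locations and contains every anchor in $I$.

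*Step 1: $J$ is closed under transitions.* Let $(\ell,d)\in J$ move to $(\ell',d')$ by a rule with intervals $G,\Delta,G'$. Let $I_1$ be the component of $I$ that contains $d$.

There is a point $d_1\le d$ in $I_0\cap I_1\cap G$. To see this, choose $e\le d$ in $I_0\cap I_1$. If $e\in G$, take $d_1=e$. Otherwise $e$ lies below $G$, and we choose $d_1\le d$ in the lowest atom of $G$. Then $e<d_1\le d$, so $d_1\in I_1$. Its atom lies in $I$ and contains an anchor, so $d_1\in I_0$. Symmetrically, there is a point $d_2\ge d$ in $I_0\cap I_1\cap G$.

The rule is a convex relation, so the successors of $[d_1,d_2]$ form an interval. This interval lies in $I$, hence in one component $I_2$.

The point $d_1$ has a successor that is at most $d'$. Indeed, take any successor $e'$. If $e'>d'$, then

$$d'-d\le d'-d_1<e'-d_1.$$

The outer terms lie in $\Delta$, so $d'$ is itself a successor of $d_1$. Symmetrically, $d_2$ has a successor that is at least $d'$. Both successors lie in $I_0\cap I_2$, and therefore $(\ell',d')\in J$.

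*Step 2: the ends of $J$ are close to anchors.* Let $\rho$ be the highest atom of a component of $J$ that is bounded above. Then $\rho\subseteq I_0$. Take a shortest run

$$(\ell_0,d_0)\to\dots\to(\ell_m,d_m)$$

from an anchor in $I$ to a state of $\rho$. No atom occurs twice in it, and no state after the first shares its atom with an anchor. Otherwise, applying a suitable $\varphi$ to a suffix would give a shorter run. So $d_1,\dots,d_m$ are at distance greater than $1$ from the endpoints of all intervals $G$ and $G'$.

For $1\le i\le m$ and $\varepsilon\in[0,1]$, adding $\varepsilon$ to each of $d_i,\dots,d_m$ therefore gives a run again. If $J$ contained $[d_i,d_i+1]$ at $\ell_i$, then by Step 1 it would contain $[d_m,d_m+1]$ at $\ell_m$. This contradicts the choice of $\rho$. Hence

$$[d_i,d_i+1]\not\subseteq J\text{ at }\ell_i\qquad(1\le i\le m).\tag{3}$$

The interval $[d_i,d_i+1]$ meets exactly three atoms. So $d_i$ lies in one of the two highest atoms of its component of $J$. Since atoms do not repeat, $m\le2n$.

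Let $\Delta$ belong to the rule that leads from $d_{i-1}$ to $d_i$. If $d_i-d_{i-1}+1\in\Delta$, all of $[d_i,d_i+1]$ would be successors of $d_{i-1}$, contradicting (3). So $d_i-d_{i-1}$ is within $1$ of a finite endpoint of $\Delta$, and its absolute value is at most $M+1$. Since $|d_0|\le M+1$, we get $|d_m|\le(2n+1)(M+1)$. The argument for lowest atoms is symmetric.

*Step 3: $J$ is anchored.* For each component, take as thresholds the coordinate of its lowest atom and one more than the coordinate of its highest atom, where these exist. These at most $2n$ thresholds determine $J$, and they lie in $[-N,N]$ by Step 2.

A cell is a saturated interval at one location. If $J$ cuts it, it contains the highest or lowest atom of some component. By Step 2, it contains a state reachable in at most $2n$ transitions from an anchor in $J$. ∎

### Proof of Proposition 6

For $d\in\mathrm{diff}(B)$, let $\mathrm{seg}(B,d)=\{v\in B\mid\mathrm{diff}(v)=d\}$.

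Suppose that a rule leads from box $B$ and value $d$ to box $B'$ and value $d'$. Then every valuation in $\mathrm{seg}(B',d')$ arises from one in $\mathrm{seg}(B,d)$, by a delay or by the transition, according to the kind of rule. For a delay rule with $B\ne B'$, the second segment lies later on the same diagonal. For a delay rule with $B=B'$, or a transition without resets, the segments are equal. After a reset, the second segment is a single point, which is the image of a point of the first.

Take a ranked cover $C$ with at most $s$ triples, and renumber them within $\{0,\dots,s-1\}$, preserving the order. Let $W^\uparrow$ be the closure of $W$ under delays, which is convex. Let $I$ consist of the states $((q,B,j),d)$ with $d\in\mathrm{diff}(B)$ and

$$\mathrm{seg}(B,d)\subseteq\bigcup\{W^\uparrow\mid(q,W,i)\in C,\ i\le j\}.$$

It contains the initial state and no state with $j=-1$. A step from a valuation in $W^\uparrow$ is also a step, with a longer delay, from a valuation in $W$. By the previous paragraph and Definition 4, $I$ is therefore closed under the rules.

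On each diagonal, the sets $W^\uparrow$ form finitely many nested rays, some possibly empty. So a segment lies in their union iff it lies in one of them. It remains to show that the values $d\in\mathrm{diff}(B)$ with $\mathrm{seg}(B,d)\subseteq W^\uparrow$ form at most two intervals.

If a side of $B$ is a point, the segment is a single point that depends affinely on $d$, and we get one interval. Otherwise $B$ is open, with lower left corner $(a,b)$. The segment then starts just after

$$p(d)=\begin{cases}(a,\ a-d)&\text{if }d\le a-b,\\(b+d,\ b)&\text{if }d\ge a-b.\end{cases}$$

It lies in $W^\uparrow$ iff $p(d)+(\varepsilon,\varepsilon)\in W^\uparrow$ for all $\varepsilon>0$. On each of the two ranges $p$ is affine, so this condition defines an interval. ∎

### Proof of Proposition 7

Let $V(q,j)$ be the set of valuations $v$ such that $((q,B,j),\mathrm{diff}(v))$ lies in a returned cell, where $B$ is the box of $v$. Then $\mathbf0\in V(q_0,s)$ and $V(q,-1)=\emptyset$. A step of $A$ is matched by a delay rule followed by a transition rule, so it leads from $V(q,j)$ into $V(q',j')$.

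Definition 2 requires each successor zone to fit into a single zone of the certificate. It thus suffices to compute, for each $V=V(q,j)$, polynomially many zones inside $V$ such that every zone inside $V$ is contained in one of them. These zones, with state $q$ and number $j$, then form a Büchi certificate.

The complement of $V$ is a union of polynomially many zones $O^1,\dots,O^m$, each the intersection of a box with a diagonal strip. Let $Z\subseteq V$ be a zone. For each $i$, one bound in the canonical matrix of $O^i$ is violated throughout $Z$. This is the two-clock case of [15, Lemma 2], and we recall the argument. Since the zones are disjoint, their joint constraint graph has a negative simple cycle, which uses edges of both matrices. There are only three vertices. If the cycle has three edges, two consecutive ones come from the same canonical matrix and can be replaced by one. So one bound of $Z$ contradicts one bound of $O^i$.

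The negations of the selected bounds define a zone $Z'$ with $Z\subseteq Z'\subseteq V$. For each of the six ordered pairs of indices, only the strongest negated bound matters. Hence $Z'$ is among at most $(m+1)^6$ candidates. Enumerate them, and keep those that are non-empty and disjoint from every $O^i$. ∎

### Proof of Proposition 8

Let $w$ be a solution. For $0\le i\le n$, put $l_i=w\bmod2^i$, $m_i=w-l_i$ and $b_i=\sum_{j\ge i}a_j$. An interval $[0,c]$ with $c<0$ is empty. Let $\mathcal B$ consist of the non-empty rectangles among the following:

$$
\begin{aligned}
\text{at }p_i:\quad&B^1_i=[0,l_i]\times\{\beta m_i+f(m_i)\},\\
&B^2_i=[0,2^i-1]\times[0,\beta(m_i-2^i)+b_i];\\
\text{at }r_i:\quad&B^3_i=\{(m_i,\ \beta l_i+\tau)\},\\
&B^4_i=[0,m_i]\times[0,\beta l_i-1],\\
&B^5_i=[0,m_i-2^i]\times[0,\beta2^i-1].
\end{aligned}
$$

All lie in $[0,H]^2$. The two lists agree at $p_0=r_n$, because $B^1_0=B^3_n$, $B^2_0=B^4_n$ and $B^5_n=\emptyset$. Also, $B^1_n=[0,w]\times\{0\}$ contains $(0,0)$.

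Consider the instructions from index $i+1$ to index $i$.

- Since $m_{i+1}\le m_i$, both skip and move map $B^2_{i+1}$ into $B^2_i$, and $B^5_{i+1}$ into $B^5_i$.
- If $w_i=0$, then $m_i=m_{i+1}$ and $l_i=l_{i+1}<2^i$. For $e\in\{1,3,4\}$, move is disabled on $B^e_{i+1}$, using $\tau<\beta$ for $e=3$. Skip maps $B^e_{i+1}$ into $B^e_i$.
- If $w_i=1$, then $m_i=m_{i+1}+2^i$ and $l_i=l_{i+1}-2^i$. For $e\in\{1,3,4\}$, move maps $B^e_{i+1}$ into $B^e_i$. Skip maps $B^1_{i+1}$ into $B^2_i$, since $f(m_{i+1})\le b_i$. It maps $B^4_{i+1}$ into $B^5_i$, and it is disabled on $B^3_{i+1}$.

At $r_0$, the point $B^3_0=\{(w,\tau)\}$ has no successor, and $B^4_0$ is empty. On $B^5_0$ we have $u_1\le w-1\le2^n-2$. So the instructions to $\mathit{acc}$ are disabled, and those to $p_n$ lead into $[1,w]\times\{0\}\subseteq B^1_n$. ∎

### Proof of Theorem 3

For each part, we build an automaton in polynomial time. It has a proof of polynomial size if the instance has a solution, and a Büchi run otherwise. Running the supposed algorithm for the resulting polynomial time bound would then decide Subset Sum.

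*Part 2.* Take the automaton of $\Pi$, started at $p_n$. If there is no solution, it visits $\mathit{acc}$ infinitely often. If there is one, take $(q_0,\{\mathbf0\})$, the zones that encode $\mathcal B$, and their successive images at the four intermediate states of each instruction. By Proposition 8, these $O(n)$ zones form an unreachability certificate. With all numbers set to $0$, they also form a Büchi certificate.

*Part 1.* Add a new start state $\mathit{gen}$ to $\Pi$. For each counter and each $i$ with $2^i\le H$, give it two self-loops. One adds $2^i$ to the counter, and the other adds any amount in $[0,2^i]$. Also add an instruction without effect from $\mathit{gen}$ to every state of $\Pi$. If there is no solution, the resulting TBA has a Büchi run.

Suppose that there is a solution. Every integer rectangle in $[0,H]^2$ is the exact image of $\{(0,0)\}$ under $O(\log H)$ self-loops: write its lower left corner and its side lengths in binary. *Select* the following nodes at program states:

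- the members of $\mathcal B$;
- the full square $[0,H]^2$ at every program state, including $\mathit{gen}$;
- the nodes at $\mathit{gen}$ along one generating sequence for each of these rectangles.

Expand the root, the selected nodes, and all resulting nodes at intermediate states, using exact successors. Cover every other resulting node by a member of $\mathcal B$ that contains it, if there is one, and by the full square otherwise. All nodes are reachable along actual edges. This is a subsumption graph of polynomial size, and it uses only plain inclusion.

Call a node *low* if it is contained in a member of $\mathcal B$, or is an intermediate node produced from such a member. Every selected low node belongs to $\mathcal B$. By Proposition 8 and the covering rule, every edge from a low node leads to a low node. No low node is accepting.

A path from an accepting node takes at most one subsumption edge, to the full square at $\mathit{acc}$. It then passes four intermediate nodes and arrives at $p_n$ with the rectangle $\{(0,0)\}$, which is low. So no cycle contains an accepting node, and $\lambda(A)$ is polynomial in the size of the instance. ∎

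### Proof of Theorem 4

We use programs with one counter $u$. Omitting the clock $y$, the initial transition, and transition 2 of each instruction encodes them with two clocks. Let $m\ge n$ be the bit size of the Subset Sum instance, and now put $H=\beta2^m$. The program has no accepting state, starts at $c_0$, and has these instructions:

- From $c_i$ to $c_{i+1}$, for $i<n$, add $0$ or add $a_i$.
- From $c_0$ to $e_0$, add $0$.
- From $e_i$ to $e_{i+1}$, for $i<m$, add $0$ or add $2^i$.
- From $e_m$ to itself, add $0$.
- From $c_n$ to every program state, test $u=\tau$ and set $u$ to any value in $[0,H]$.

If there is a solution, expand the nodes along its path to $c_n$. The last of these produces the full interval at every program state. Expand the full intervals and all intermediate nodes, and cover the remaining nodes by full intervals. This shows $\sigma(A)=O(m)$.

If there is no solution, the exact zones at $e_m$ are the $2^m$ points $(x,z)=(j,0)$ with $0\le j<2^m$. None subsumes another. Indeed, from $(j,0)$ the first two transitions of the self-loop can be taken with delays $0$ and $2H-j$. If $(j,0)\preceq(j'+\delta,\delta)$, the same delays must work from the latter valuation, which forces $\delta=0$ and $j'=j$. By (1), every exact zone is subsumed by a node of any subsumption graph, and every node is equivalent to an exact zone. Hence $\sigma(A)\ge2^m$.

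The supposed algorithm would halt within a fixed polynomial in $m$ on solvable instances. On the others, it would need at least $2^m$ steps to write its output. This decides Subset Sum in polynomial time. ∎
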